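\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\newtheorem{keyquestion}{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Loss}{\mathcal{L}}

\begin{document}

\title{Auditing Machine Unlearning with Correlated Tests and Private Information:\\ Sharp Thresholds for a Unique Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An audit of machine unlearning (MU) runs many tests on one model, whose operator knows more about it than the auditor does. Lin, Ding, Duan and Huang proved that the resulting game has a unique Nash equilibrium (NE) when the tests are independent, information is complete, and the payoffs have one specific form. We extend their theorem to correlated tests, privately informed operators, general concave utilities and convex costs, and multidimensional decisions. We also strengthen its conclusion. Let $S$ be the probability of passing the audit. We take $S$ to be log-convex in the inspection effort, as it is for every infinite exchangeable sequence of tests. If $S^{-\beta}$ is convex in the operator's action for some $0<\beta\le 3/4$, the NE is unique among all mixed strategies. If $S$ is log-concave in that action (the case $\beta=0$), this NE is also the only correlated equilibrium. Both thresholds, $3/4$ and $0$, are sharp. The log-concave case contains the original game, for which the stronger conclusion is already new, and it contains Gaussian, Clayton and Gumbel dependence of any strength short of perfect correlation. As applications, we locate the point at which more deletion requests lead to fewer inspections under Gumbel dependence, and we show that an auditor with gradient feedback can learn the equilibrium without knowing the operator's utility.
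\end{abstract}

\section{Introduction}

\subsection{Background and Motivations}

Privacy laws entitle users to have their data erased, and machine unlearning (MU) extends erasure to trained models. A certified MU algorithm \cite{guo,sekhari} comes with a level $\epsilon$ that bounds the remaining influence of the erased data. Lowering $\epsilon$ costs accuracy, so an AI operator needs an incentive to do it. Audits supply that incentive.

Lin, Ding, Duan and Huang \cite{lin} modeled this situation as a game. The operator (he) picks $\epsilon$ and obtains model utility $-g/\epsilon$. Here $g=G\eta^2$, where $G$ is a constant of the model and $\eta$ is the fraction of data erased. The auditor (she) buys $m$ inspections at unit cost $c$. Each inspection independently misses with probability $\xi e^{-\epsilon}$, where $0<\xi\le1$. If any inspection raises a flag, the operator pays a fine $p$ and must unlearn to level $\epsilon_0$. Their main theorem \cite[Theorem~1]{lin}, stated for $\xi=1$, gives a unique Nash equilibrium (NE), determined by
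\begin{equation}\label{eq:lin}
\Big(\big(p+\tfrac{g}{\epsilon_0}\big)\epsilon^*-g\Big)\ln\frac{p\epsilon^*}{c}=g,
\qquad
m^*=\frac1{\epsilon^*}\ln\frac{p\epsilon^*}{c}>0 .
\end{equation}
Their policy conclusions compare this equilibrium across parameters and audit regimes, so they depend on its uniqueness.

The theorem leaves out several features of real audits. Tests of the same model tend to err together. Operators differ in ways that the auditor cannot see. The two parties may also exchange messages, or adapt to each other over time, and either can correlate their actions. Correlated tests, heterogeneous operators and adaptive auditing are all named as open directions in \cite{lin}. They lead us to two questions.

\begin{keyquestion}
For which inspection technologies does the NE stay unique when tests are correlated and the operator is privately informed?
\end{keyquestion}
\begin{keyquestion}
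Can messages or repeated adaptation sustain an outcome other than this NE?
\end{keyquestion}

\subsection{Challenges}

\textit{(1) There is no explicit equation to analyze.} The argument of \cite{lin} combines two closed-form best responses into one scalar equation. Correlated tests generally remove the closed forms, and several kinds of test make the fixed-point problem multidimensional.

\textit{(2) The usual uniqueness criteria do not apply.} Even in the game of \cite{lin}, the operator's payoff is not concave and the auditor's best response is not monotone.

\textit{(3) Uniqueness can fail.} We will exhibit a game with correlated tests and three equilibria, although its utility and its single-test miss probability are those of \cite{lin}. A general theorem must therefore identify the property of the tests that matters.

\subsection{Contributions}

That property is the curvature of the pass probability in the operator's action. We measure it by an index $\beta\ge0$, with larger $\beta$ imposing a weaker condition (Definition~\ref{def:beta}). The game of \cite{lin} has $\beta=0$.

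\begin{itemize}
\item \textit{General Uniqueness Theorem.} For $\beta\le3/4$ there is exactly one NE, and it is pure. This holds for every prior on a compact type space and for decisions of any finite dimension (Theorem~\ref{thm:main}).
\item \textit{Stronger Conclusion.} For $\beta=0$ this NE is the only correlated equilibrium (Theorem~\ref{thm:main}). Three standard models of correlated tests belong to this case (Proposition~\ref{prop:examples}).
\item \textit{Sharp Thresholds.} The first statement fails for every $\beta>3/4$, and the second fails for every $\beta>0$ (Theorem~\ref{thm:sharp}).
\item \textit{Regulatory Consequences.} We extend the audit paradox of \cite{lin} to Gumbel-correlated tests, give a convergence rate for adaptive auditing, and show that non-binding disclosure has no effect when $\beta=0$.
\end{itemize}

After discussing earlier work in Section~\ref{sec:related}, we set up the game in Section~\ref{sec:model} and state the main results in Section~\ref{sec:eq}. Sections~\ref{sec:reg} and~\ref{sec:transp} give the applications. All proofs are in the appendices.

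\section{Related Work}\label{sec:related}

\subsection{MU Verification and Incentives}

Certified unlearning was developed in \cite{guo,sekhari}. Work on verification designs tests for a given algorithm or model \cite{sommer,sarmasarkar,gulati}. On the economic side, Han et al.\ \cite{han} price data retention, and Burnat \cite{burnat} studies a developer's response to a differentially private audit. The closest work is \cite{lin}, from which we take the players, the penalties and the form of the payoffs. We know of no later extension of its equilibrium theorem.

\subsection{Inspection and Security Games}

Inspection games are surveyed in \cite{avenhaus}. With a continuous violation level they can have a continuum of mixed equilibria \cite{kolokoltsov}. In security economics, log-convexity of a breach probability in the defender's effort is an established assumption \cite{lelarge}, and unique NE are known for particular multidimensional breach models \cite{xu}. Our index $\beta$ is the classical scale of generalized concavity, used in price competition by Caplin and Nalebuff \cite{caplin} and, in a related form, in Cournot games by Ewerhart \cite{ewerhart}.

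\subsection{Uniqueness of Nash and Correlated Equilibria}

Rosen \cite{rosen} proved uniqueness in a class of concave games by adding the optimality conditions of two equilibria. For Aumann's correlated equilibrium \cite{aumann} there are two main methods. Neyman \cite{neyman} and Ui \cite{ui} let every player move slightly toward the NE, which works under a concave potential or Rosen-type monotonicity. The second method lets every player jump to the NE. It applies to socially concave games \cite{evendar,hart}, and Sandomirskiy and Wincelberg \cite{sandomirskiy} recently characterized its scope in finite games. It proves that even the \emph{coarse} correlated equilibrium is unique, which is false in the game of \cite{lin} (Proposition~\ref{prop:cce}).

We borrow from all three arguments. For NE we add optimality conditions as Rosen does, and replace concavity by a sharp scalar inequality. For correlated equilibria we let the operator jump while the auditor moves slightly.

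\section{System Model}\label{sec:model}

We describe the two players, define the game, and then give examples with correlated tests.

\subsection{AI Operator's MU Decision}

The operator privately knows his type $\theta$, drawn from an arbitrary Borel prior $F$ on a compact metric space $\Theta$. The type may record $G$, $\eta$, or how easy his model is to test. He chooses an action $a$ from a convex set $\A\subseteq\mathbb R^d$. This may be the level $\epsilon$, a reparametrization of it, or one level for each group of users.

His model utility is $u_\theta(a)$ if he passes the audit. Otherwise he pays the fine $p>0$, and corrective unlearning changes the utility to $u_\theta^0$. His \emph{stake} in passing is therefore
\[
v_\theta(a)\triangleq p+u_\theta(a)-u^0_\theta .
\]

\subsection{Auditor's Inspection Model}

The auditor chooses intensities $m$ for $N$ kinds of test from a nonempty closed convex set $\M\subseteq\mathbb R_+^N$, at cost $C(m)\ge0$. As in \cite{lin}, intensities are real numbers. The operator passes with probability $S_\theta(m,a)\in(0,1]$.

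We will assume that $S$ is log-convex in $m$. For repeated runs of one test this is a mild condition. If the outcomes form an infinite exchangeable sequence, de Finetti's theorem gives $S=\E[Q^m]$ for a random miss probability $Q$, and H\"older's inequality makes this log-convex. The substantive condition concerns the other argument.

\begin{definition}[$\beta$-regularity]\label{def:beta}
For $\beta>0$, the game is \emph{$\beta$-regular} if $S_\theta(m,a)^{-\beta}$ is convex in $a$ for all $\theta$ and $m$. It is \emph{$0$-regular} if $-\ln S_\theta(m,a)$ is convex in $a$ for all $\theta$ and $m$.
\end{definition}

A $\beta$-regular game is $\beta'$-regular for all $\beta'>\beta$. A larger index allows the pass probability to decay more slowly as unlearning gets weaker.

\subsection{Game Formulation}

\textbf{Player Payoffs.} The operator earns $u_\theta-v_\theta(1-S_\theta)=u^0_\theta-p+v_\theta S_\theta$. The auditor earns $p(1-S_\theta)-C(m)$.\footnote{In \cite{lin} this surplus is multiplied by a positive weight, and a term depending only on the operator's action is added. Neither affects her incentives in the simultaneous game.} Writing $k=C/p$, we see that
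\[
\text{the operator maximizes } v_\theta(a)S_\theta(m,a),
\qquad
\text{the auditor minimizes the loss } S_\theta(m,a)+k(m).
\]
The following conditions are in force throughout, including in our counterexamples.

\begin{assumption}\label{as}
\begin{itemize}
\item[(a)] The functions $v$, $S$ and $C$ are jointly continuous, and $C$ is convex with compact sublevel sets.
\item[(b)] Each $v_\theta$ is concave and is positive somewhere. Either it is strictly concave, or $d=1$ and it is strictly increasing.
\item[(c)] $S$ is log-convex in $m$. Against each pure or mixed strategy of the operator, the auditor's expected loss is strictly convex in $m$.
\item[(d)] Either $\A$ is compact, or the game is \emph{open-ended} in the following sense. We have $\M=[0,\infty)$ and $C(m)=cm$ with $c>0$. The level $\epsilon=\epsilon(a)$ is an increasing homeomorphism from an interval $\A$ onto $(0,\infty)$, and $v_\theta=p+g_\theta/\epsilon_0-g_\theta/\epsilon$ with $\epsilon_0>0$ and $g_\theta>0$ continuous. Finally $S_\theta(0,a)=1$, and for $m>0$ the function $S_\theta(m,a)$ decreases to $0$ as $\epsilon$ increases to $\infty$.
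\end{itemize}
\end{assumption}

The strictness in (c) only excludes ties. It is automatic if $C$ is strictly convex, or if $N=1$ and $S$ is strictly decreasing in $m$.

\textbf{Information Structure.} The auditor knows $F$ but not $\theta$. If some information about $\theta$ is public, our results apply conditionally on it.

\begin{definition}[Equilibria]\label{def:eq}
A \emph{correlated equilibrium} (CE) is a joint law of $(\theta,m,a)$ with the following properties.
\begin{itemize}
\item $\theta$ has law $F$, $m$ is independent of $\theta$, and $v_\theta(a)S_\theta(m,a)$ and $k(m)$ are integrable.
\item The auditor cannot lower her expected loss by replacing $m$ with a measurable function of $m$.
\item The operator cannot raise his expected payoff by replacing $a$ with a measurable function of $(\theta,a)$.
\end{itemize}
A (mixed, Bayesian) \emph{NE} is a CE in which $m$ is independent of $(\theta,a)$. It is \emph{pure} if $m$ is constant and $a$ is a function of $\theta$.
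\end{definition}

With a single type these are the usual notions. Uniqueness always refers to the joint law.

\subsection{Examples of Correlated Inspections}

The next three models keep the utility, the cost and the single-test miss probability of \cite{lin}. They change the dependence among the tests. Let $\kappa=-\ln\xi$, let $\Phi$ be the standard normal distribution function, and let $W$ be standard normal.

\begin{proposition}\label{prop:examples}
Let $u_\theta=-\theta/\epsilon$ and $u_\theta^0=-\theta/\epsilon_0$ with $\epsilon\in(0,\infty)$, where $\theta=G\eta^2$ has any prior on a compact subset of $(0,\infty)$. Let $C(m)=cm$ on $[0,\infty)$. Each of the following gives an open-ended $0$-regular game satisfying Assumption~\ref{as}.
\begin{itemize}
\item[(i)] \emph{Gumbel copula}, $0<\alpha\le1$: $\ S=\exp(-m^\alpha(\epsilon+\kappa))$, with $a=\epsilon$.
\item[(ii)] \emph{Gaussian copula}, correlation $0<r<1$: $\ S=\E\big[\Phi\big(\frac{-a-\sqrt r\,W}{\sqrt{1-r}}\big)^m\big]$, with $a$ defined by $\Phi(-a)=\xi e^{-\epsilon}$.
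\item[(iii)] \emph{Clayton copula}, $r>0$: $\ S=(1+me^a)^{-1/r}$, with $a$ defined by $(1+e^a)^{-1/r}=\xi e^{-\epsilon}$.
\end{itemize}
\end{proposition}

The game of \cite{lin} is case (i) with $\alpha=1$ and a single type. That paper also allows $\epsilon\in\{0,\infty\}$, and Appendix~\ref{app:main} shows that these two actions add no equilibria.

\section{Equilibrium Analysis}\label{sec:eq}

We first extract one inequality from each player's optimality. We then combine the two to prove uniqueness, and finally show that the thresholds cannot be raised.

\subsection{Best Response Analysis}

\subsubsection{AI Operator's Best Response}
For $0<\beta<1$ define
\[
\ell_\beta(w)\triangleq\frac1\beta\ln(1-\beta+\beta w),
\qquad
\ell_0(w)\triangleq w-1 .
\]

\begin{lemma}\label{lem:op}
Let the game be $\beta$-regular with $0\le\beta<1$, and let $a^*$ be a best response of type $\theta$ to $m$. Then $v_\theta(a^*)>0$, and
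\begin{equation}\label{eq:op}
\ln\frac{S_\theta(m,a^*)}{S_\theta(m,a)}\ \ge\ \ell_\beta\Big(\frac{v_\theta(a)}{v_\theta(a^*)}\Big)
\end{equation}
for every $a$ with $v_\theta(a)>0$. If $\beta=0$, this holds for every $a$. Moreover, $a^*$ is the only best response.
\end{lemma}

Thus any increase of the stake beyond its optimal value costs a definite amount of pass probability.

\subsubsection{Auditor's Best Response}
The auditor's inequality holds even when her action is correlated with the operator's.

\begin{lemma}\label{lem:aud}
In any CE and for any fixed $m'\in\M$,
\begin{equation}\label{eq:aud}
\E\Big[S_\theta(m,a)\ln\frac{S_\theta(m,a)}{S_\theta(m',a)}+k(m)-k(m')\Big]\le0 .
\end{equation}
\end{lemma}

\subsection{Nash and Correlated Equilibrium}

The analysis has three steps. First, a fixed-point argument produces a pure NE $(m^*,a^*_\theta)$. We compare any other outcome $(\theta,m,a)$ with it through
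\begin{equation}\label{eq:notation}
S=S_\theta(m,a),\quad S^*=S_\theta(m^*,a_\theta^*),\quad
X=S_\theta(m,a_\theta^*),\quad Y=S_\theta(m^*,a),\quad
w=\frac{v_\theta(a)}{v_\theta(a^*_\theta)} .
\end{equation}

Second, if the other outcome is also an NE, both lemmas apply at both equilibria. Adding the resulting inequalities eliminates $X$, $Y$ and the cost. What remains depends only on $w$ and $\rho=S/S^*$, whatever the dimension of the game, and the next lemma controls it.

\begin{lemma}\label{lem:scalar}
For all $\rho,w>0$,
\[
\Psi(\rho,w)\triangleq(\rho-1)\ln\rho+\rho\,\ell_{3/4}(w)+\ell_{3/4}(1/w)\ \ge\ 0,
\]
with equality only at $\rho=w=1$.
\end{lemma}

Third, in a CE the operator responds to a random $m$, so Lemma~\ref{lem:op} is available only at the reference NE. We use instead his gain from switching to $a_\theta^*$, which equals $X-wS$ in units of $v_\theta(a_\theta^*)$. Let $D(x\|y)=x\ln(x/y)-x+y\ge0$ denote relative entropy.

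\begin{lemma}\label{lem:entropy}
In a $0$-regular game, every $(\theta,m,a)$ satisfies
\begin{equation}\label{eq:entropy}
\big[X-wS\big]+\Big[S\ln\frac SY+k(m)-k(m^*)\Big]
\ \ge\ D(S\|S^*)+\big[X+k(m)-S^*-k(m^*)\big].
\end{equation}
\end{lemma}

In a CE, both brackets on the left have nonpositive mean. The bracket on the right is the auditor's extra loss from using $m$ against the strategy $a^*$, and its mean is positive unless $m=m^*$ almost surely. These steps give our main result.

\begin{theorem}\label{thm:main}
Consider a $\beta$-regular game satisfying Assumption~\ref{as}.
\begin{itemize}
\item[(i)] If $\beta<1$, there is a pure NE $(m^*,a^*_\theta)$ with $a_\theta^*$ continuous in $\theta$. In an open-ended game, $m^*>0$.
\item[(ii)] If $\beta\le3/4$, it is the only NE, pure or mixed.
\item[(iii)] If $\beta=0$, it is the only CE.
\end{itemize}
\end{theorem}

By Proposition~\ref{prop:examples}, part (iii) applies to the Gaussian, Clayton and Gumbel models for every prior, fine and unit cost. In particular, the solution of \eqref{eq:lin} is the only CE of the game of \cite{lin}.

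\subsection{Sharpness of the Thresholds}

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(i)] For every $\beta>3/4$, some $\beta$-regular game has at least three pure NE. It can be chosen with one type, one kind of test, intervals as strategy sets, linear cost, utility $-g/\epsilon$, and exchangeable inspections that each miss with probability $e^{-\epsilon}$.
\item[(ii)] For every $\beta>0$, some $\beta$-regular game has a unique NE and also a CE different from it.
\end{itemize}
\end{theorem}

In part (i), more inspections push the operator to a safer level, where he survives the earlier tests more often. This raises the value of one more test, so that both light and heavy auditing are self-sustaining. In part (ii), a mediator sometimes tells the operator that there is a small chance of a very weak audit. He then gambles on a large stake and is caught so often that the auditor gains almost nothing by targeting him.

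\section{Regulatory Implications}\label{sec:reg}

\subsection{The Audit Paradox under Correlated Inspections}

Lin et al.\ found that the equilibrium intensity can fall as deletion requests grow \cite[Proposition~3]{lin}. The Gumbel model shows how correlation affects this. Smaller $\alpha$ means stronger dependence. Let $z=G\eta^2/(p+G\eta^2/\epsilon_0)$, which is strictly increasing in $\eta$.

\begin{proposition}\label{prop:paradox}
In the Gumbel model with one type and $\xi=1$, the unique CE is
\[
\epsilon^*=z\Big(1+\frac1t\Big),\qquad m^*=\frac{\alpha p}{c}\,te^{-t},
\qquad\text{where } t>0 \text{ solves }\ 
\frac{t^{2-\alpha}e^{\alpha t}}{1+t}=z\Big(\frac{\alpha p}{c}\Big)^{\alpha}.
\]
The detection probability $1-e^{-t}$ increases with $\eta$. The intensity $m^*$ increases with $\eta$ while $z<\frac12\big(\frac{ec}{\alpha p}\big)^\alpha$, and decreases when $z$ exceeds this value.
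\end{proposition}

Setting $\alpha=1$ recovers \eqref{eq:lin} and the threshold of \cite{lin}.

\begin{observation}
Gumbel dependence multiplies the peak intensity by $\alpha$. At every strength of dependence, the auditor starts to cut back exactly when the detection probability passes $1-1/e$.
\end{observation}

\subsection{Adaptive Auditing}

Inequality \eqref{eq:entropy} holds for all outcomes, so it also controls play outside equilibrium. Consider a $0$-regular game with $\A$ compact and $\M$ of diameter $\Delta\in(0,\infty)$. In each round $t\le T$, a fresh type $\theta_t\sim F$ arrives independently of the past, and the operator picks $a_t$ by any rule.

The auditor plays $m_t$ and then receives a vector $\nabla_t$ with $\E\|\nabla_t\|^2\le B^2$. Given the past and $(\theta_t,a_t)$, its mean is a subgradient of $S_{\theta_t}(\cdot,a_t)+k$ at $m_t$. She runs online gradient descent \cite{zinkevich}: $m_{t+1}$ is the projection of $m_t-s\nabla_t$ onto $\M$, where $s=\Delta/(B\sqrt T)$. This rule uses neither $F$ nor the operator's utility.

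With the notation \eqref{eq:notation} in each round, let $\mathrm{Reg}_T=\E\sum_t(X_t-w_tS_t)$ be the operator's normalized regret against the fixed strategy $a^*$. Let
\begin{equation}\label{eq:loss}
\Loss(m)\triangleq\int S_\theta(m,a^*_\theta)\,dF(\theta)+k(m),
\end{equation}
a strictly convex function minimized at $m^*$.

\begin{proposition}\label{prop:learn}
In this setting,
\[
\frac1T\sum_{t=1}^T\E\Big[\tfrac12(S_t-S_t^*)^2+\Loss(m_t)-\Loss(m^*)\Big]\le\frac{\Delta B}{\sqrt T}+\frac{\mathrm{Reg}_T}{T}.
\]
\end{proposition}

\begin{observation}
Against any operator with sublinear regret, the intensity and the detection probability are close to their equilibrium values in all but a vanishing expected fraction of rounds.
\end{observation}

\section{Impact of Auditing Transparency}\label{sec:transp}

In \cite{lin} the auditor benefits from announcing an intensity to which she is then bound. Suppose instead that her announcement is not binding, or that the players observe signals that are jointly independent of $\theta$. An equilibrium of the enlarged game induces a CE, because $m$ remains independent of $\theta$ and all deviations in Definition~\ref{def:eq} remain available. Theorem~\ref{thm:main}(iii) therefore gives the following.

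\begin{observation}
In a $0$-regular game, disclosure by the auditor changes the outcome only if it commits her.
\end{observation}

Binding arrangements behave differently. A \emph{coarse} CE is a law of $(m,a)$ that each player weakly prefers to every fixed action of his or her own. It describes players who delegate to an intermediary before seeing its choice.

\begin{proposition}\label{prop:cce}
For some parameter values, the game of \cite{lin} has a coarse CE different from its NE.
\end{proposition}

Hence Theorem~\ref{thm:main}(iii) cannot be extended to coarse CE, even for independent tests.

\section{Conclusion}

The MU auditing game has a unique NE up to curvature index $3/4$ and a unique CE at index $0$, and neither bound can be improved. The results allow correlated tests, a privately informed operator and multidimensional decisions.

Three questions remain open. Our example for Theorem~\ref{thm:sharp}(ii) uses many tests and many types, so the CE threshold may be positive for a single test. We have not treated an auditor with private information of her own. Finally, our proofs use the convexity of $\M$ and do not cover integer inspection counts.

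\appendices

\section{Proof of Proposition~\ref{prop:examples}}

In all three cases $S$ is continuous, equals $1$ at $m=0$, and equals $\xi e^{-\epsilon}$ at $m=1$. It is strictly decreasing in $m$, and for $m>0$ it decreases to $0$ as $\epsilon\to\infty$. It is log-convex in $m$, directly in (i) and (iii) and by H\"older's inequality in (ii). A strictly decreasing log-convex function is strictly convex, by the inequality of arithmetic and geometric means. The map $\epsilon(a)$ is an increasing homeomorphism onto $(0,\infty)$. It remains to show that $S$ is log-concave in $a$ and that $-1/\epsilon(a)$ is concave. Both are clear in (i).

We use Pr\'ekopa's theorem \cite{prekopa}: if $f(x,y)\ge0$ is jointly log-concave, then $\int f(x,y)\,dy$ is log-concave in $x$. It shows that the integral of a log-concave function over $(-\infty,a]$ is log-concave in $a$. In particular $\Phi$ is log-concave, and a second application shows that $S$ is log-concave in $a$ in (ii). In (iii) this follows from the convexity of $\ln(1+me^a)$.

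Now put $H(a)=\epsilon(a)+\kappa=-\ln S(1,a)$. Then $H(a)=\int_{-\infty}^a h$, where
\[
\frac1{h(a)}=\int_0^\infty e^{-ax-x^2/2}\,dx\ \text{ in (ii)},
\qquad
\frac1{h(a)}=r(1+e^{-a})\ \text{ in (iii)}.
\]
Both expressions are log-convex, so $h$ and hence $H$ are log-concave. The map $x\mapsto\ln(e^x-\kappa)$ is increasing and concave on its domain, so $\ln\epsilon(a)$ is concave. Therefore $-1/\epsilon=-e^{-\ln\epsilon}$ is concave. \qed

\section{Proofs of Lemmas~\ref{lem:op}--\ref{lem:entropy}}

\begin{proof}[Proof of Lemma~\ref{lem:op}]
Some action has a positive stake and $S>0$, so $v_\theta(a^*)>0$. Put $w=v_\theta(a)/v_\theta(a^*)$ and $r=S_\theta(m,a)/S_\theta(m,a^*)$. For small $\lambda>0$, concavity of $v_\theta$ and $\beta$-regularity show that the payoff of $(1-\lambda)a^*+\lambda a$, divided by that of $a^*$, is at least
\[
\big(1+\lambda(w-1)\big)\big(1+\lambda(r^{-\beta}-1)\big)^{-1/\beta}.
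\]
For $\beta=0$ the second factor is replaced by $r^\lambda$. This expression equals $1$ at $\lambda=0$ and cannot exceed $1$, so its derivative there is nonpositive. Thus $r^{-\beta}\ge1+\beta(w-1)$ for $\beta>0$, and $-\ln r\ge w-1$ for $\beta=0$. This is \eqref{eq:op}.

If $a$ is also a best response, then $rw=1$, so $\ln w\ge\ell_\beta(w)$. Strict concavity of the logarithm gives $\ell_\beta(w)>\ln w$ for $w\ne1$. Hence $w=r=1$. If $v_\theta$ is strictly increasing, then $a=a^*$. If $v_\theta$ is strictly concave and $a\ne a^*$, the midpoint has a larger stake and no smaller pass probability, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:aud}]
Write $S=S_\theta(m,a)$, $S'=S_\theta(m',a)$ and $m_\lambda=(1-\lambda)m+\lambda m'$ for $0<\lambda\le1$. Log-convexity of $S$ and convexity of $k$ give
\begin{equation}\label{eq:quot}
\frac{S+k(m)-S_\theta(m_\lambda,a)-k(m_\lambda)}{\lambda}
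\ \ge\ \frac{S-S^{1-\lambda}(S')^\lambda}{\lambda}+k(m)-k(m').
\end{equation}
The left side has nonpositive mean, since $m\mapsto m_\lambda$ is an available deviation. The function $S^{1-\lambda}(S')^\lambda$ is convex in $\lambda$. So, as $\lambda$ decreases from $1$ to $0$, the fraction on the right increases from $S-S'\ge-1$ to $S\ln(S/S')$. Monotone convergence gives \eqref{eq:aud}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Write $\ell=\ell_{3/4}$, so that $\ell'(w)=4/(1+3w)$. Then
\[
\frac{\partial\Psi}{\partial w}=\frac{4\,(\rho-R(w))}{1+3w},\qquad
R(w)\triangleq\frac{1+3w}{w(w+3)},\qquad
\frac{R'(w)}{R(w)}=-\frac{3w^2+2w+3}{w(1+3w)(w+3)} .
\]
The function $R$ decreases from $\infty$ to $0$, and $R(1)=1$. So $\Psi(\rho,\cdot)$ has the unique minimizer $w=R^{-1}(\rho)$, which is smooth in $\rho$. Let $\psi(\rho)$ be the minimum value. At this $w$,
\[
\psi'(\rho)=\ln\rho+1-\frac1\rho+\ell(w),
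\]
and so $\psi(1)=\psi'(1)=0$. Differentiating again and using $\rho=R(w)$,
\[
\rho\,\psi''(\rho)=1+\frac1\rho+\ell'(w)\frac{R(w)}{R'(w)}
=\frac{w^2+6w+1}{1+3w}-\frac{4w(w+3)}{3w^2+2w+3}
=\frac{(w-1)^2(3w^2+14w+3)}{(1+3w)(3w^2+2w+3)} .
\]
This is positive for $\rho\ne1$. Hence $\psi(\rho)>0$ for $\rho\neq1$, and $\Psi(1,w)=0$ only at $w=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Lemma~\ref{lem:op} at $m^*$ gives $\ln(S^*/Y)\ge w-1$. Therefore
\[
X-wS+S\ln\frac SY\ \ge\ X-wS+S\ln\frac S{S^*}+(w-1)S\ =\ D(S\|S^*)+X-S^* .
\]
Add $k(m)-k(m^*)$ to both sides.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Part (i), compact $\A$.} By Lemma~\ref{lem:op} and Berge's maximum theorem, the best response $a_\theta(m)$ is unique and jointly continuous. Fix $m_0\in\M$. Since $0<S\le1$, every best response of the auditor lies in the compact convex set $\M'=\{m\in\M:k(m)\le k(m_0)+1\}$. Her best response to the strategy $\theta\mapsto a_\theta(m)$ is unique by Assumption~\ref{as}(c), and it is continuous in $m$ by Berge's theorem. Brouwer's theorem on $\M'$ gives a fixed point $m^*$. Put $a_\theta^*=a_\theta(m^*)$.

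\textbf{Part (i), open-ended games.} Let $(\theta,m)$ range over a compact subset of $\Theta\times(0,\infty)$. The level $\epsilon_0$ earns $pS$, which is bounded away from zero there. The stake is uniformly bounded above, and it is negative for all sufficiently small $\epsilon$, uniformly in $\theta$. By Dini's theorem, $S\to0$ uniformly as $\epsilon\to\infty$. Hence best responses exist and lie in one compact interval, and $a_\theta(m)$ is continuous for $m>0$. The preceding argument now gives a pure NE, with intensity $m_\tau$, of the game restricted to $m\ge\tau$, for each $\tau>0$.

If $m_\tau>\tau$ for some $\tau$, convexity of the auditor's loss makes this an NE of the unrestricted game. Suppose instead that $m_\tau=\tau$ for all $\tau$, and let $\tau\to0$. For each fixed action, $S_\theta(\tau,a)\to1$. So the optimal payoff of type $\theta$ tends to $\sup v_\theta=p+g_\theta/\epsilon_0$. This forces $S_\theta(\tau,a_\theta(\tau))\to1$ and $\epsilon(a_\theta(\tau))\to\infty$. By bounded convergence, the auditor's loss at $m=\tau$ tends to $1$, while her loss at $m=p/(2c)$ tends to $1/2$. This contradicts the optimality of $m_\tau$.

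\textbf{Part (ii).} The game is $3/4$-regular. Consider any NE. Since $m$ is independent of $(\theta,a)$, it almost surely minimizes one strictly convex function, so it is constant. The operator may switch to any fixed action on the event that it does better. Using a countable dense set of actions, we see that $a$ is almost surely a best response to $m$.

Apply Lemma~\ref{lem:aud} to this NE with $m'=m^*$, and to the NE of part (i) with $m'=m$. The costs cancel in the sum, leaving
\[
\E\Big[S\ln\frac SY+S^*\ln\frac{S^*}X\Big]\le0 .
\]
Lemma~\ref{lem:op} at the two equilibria gives
\begin{equation}\label{eq:two}
\ln\frac{S^*}{Y}\ge\ell_{3/4}(w),\qquad \ln\frac SX\ge\ell_{3/4}(1/w).
\end{equation}
With $\rho=S/S^*$, the integrand is therefore at least $S^*\Psi(\rho,w)$. By Lemma~\ref{lem:scalar}, almost surely $\rho=w=1$ and equality holds in \eqref{eq:two}. In particular $Y=S^*$, so $a$ is a best response to $m^*$. Lemma~\ref{lem:op} gives $a=a_\theta^*$ almost surely. Then $m$ minimizes the function $\Loss$ in \eqref{eq:loss}, so $m=m^*$.

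\textbf{Part (iii).} Consider any CE. The operator may switch to $a_\theta^*$ on any measurable set of types, so
\[
\E\big[v_\theta(a_\theta^*)X-v_\theta(a)S\,\big|\,\theta\big]\le0\quad\text{almost surely}.
\]
The function $v_\theta(a_\theta^*)$ is continuous and positive on the compact space $\Theta$. Dividing by it and averaging gives $\E[X-wS]\le0$. By Lemma~\ref{lem:aud}, the second bracket of \eqref{eq:entropy} also has nonpositive mean. Since $m$ is independent of $\theta$, we have $\E[X+k(m)]=\E[\Loss(m)]$. Taking means in \eqref{eq:entropy} therefore yields
\[
0\ \ge\ \E\big[D(S\|S^*)\big]+\E\big[\Loss(m)-\Loss(m^*)\big].
\]
As $m^*$ is the unique minimizer of $\Loss$, we get $m=m^*$ almost surely. As in part (ii), $a$ is then almost surely a best response to $m^*$, so $a=a^*_\theta$. \qed

\textbf{The endpoints $\epsilon\in\{0,\infty\}$.} Add these actions to an open-ended $0$-regular game, as in \cite{lin}. The level $0$ has utility $-\infty$ and is never used. The level $\infty$ has a finite stake, and it passes with probability $1$ if $m=0$ and probability $0$ otherwise. It earns $0$ against $m^*>0$, so the NE persists. For this action $Y=0$. Both \eqref{eq:quot} with $m'=m^*$ and \eqref{eq:entropy} remain valid if we read $S\ln(S/0)$ as $0$ for $S=0$ and as $+\infty$ for $S>0$. The proof of part (iii) is then unchanged.

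\section{Proof of Theorem~\ref{thm:sharp}}

\subsection{Three Equilibria for $\beta>3/4$}

Since the classes are nested, we may assume $\beta<1$. Write $\ell=\ell_\beta$.

\textbf{The game.} Let $g>0$, $p=1/2$ and $\epsilon_0=2g/5$, and restrict $\epsilon$ to $[\epsilon_0,g]$. We use the stake $v=3-g/\epsilon\in[1/2,2]$ as the action, so that $\epsilon(v)=g/(3-v)$. On this interval $1<2+\ell(v)\le3$. Put $\mu(v)=\tau(2+\ell(v))$, where $\tau=\tau(g)>0$ is so small that $\epsilon(v)-\mu(v)$ is positive and increasing.

With probability $1-e^{-(\epsilon-\mu)}$, a common shock makes every inspection raise a flag. Otherwise the inspections miss independently, each with probability $e^{-\mu}$. They are thus exchangeable, and each misses with probability $e^{-\epsilon}$. Take $\M=[1+1/\tau,\infty)$ and $C(m)=cm$, and put $n=\tau(m-1)\ge1$. Then
\[
S=\exp\big(-\epsilon(v)-n(2+\ell(v))\big),\qquad
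S^{-\beta}=e^{2\beta n}\,e^{\beta\epsilon(v)}\,(1-\beta+\beta v)^n .
\]
The last two factors are positive, increasing and convex in $v$, so the game is $\beta$-regular. Assumption~\ref{as} holds because $\ln S$ is affine and strictly decreasing in $m$.

\textbf{The equilibria.} Let $v_g(n)$ be the operator's best response, and let $M_g(n)$ be the value of $-\partial S/\partial n=(2+\ell(v))S$ at $v=v_g(n)$. These functions do not depend on $\tau$, and their definitions make sense at $g=0$. By Lemma~\ref{lem:op} and Berge's theorem, they are continuous in $(g,n)\in[0,\infty)\times[1,\infty)$.

At $g=0$ the operator maximizes $\ln v-n\ell(v)$, so $v_0(n)=(1-\beta)/(n-\beta)$ for $n$ near $1$. Thus $v_0(1)=1$ and $v_0'(1)=-1/(1-\beta)$. Since $\ell(1)=0$ and $\ell'(1)=1$,
\[
(\ln M_0)'(1)=v_0'(1)\Big(\frac12-1\Big)-2=\frac1{2(1-\beta)}-2>0,
\]
where we used $\beta>3/4$. Choose $n_1>1$ with $M_0(n_1)>M_0(1)$, and then $g>0$ so small that $M_g(n_1)>M_g(1)$. Finally choose $c$ with
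\[
M_g(1)<\frac{c}{p\tau}<M_g(n_1).
\]
At the profile $(n,v_g(n))$, the derivative of the auditor's convex loss in $m$ is $c/p-\tau M_g(n)$. It is positive at the boundary point $n=1$, which is therefore an NE. It vanishes somewhere in $(1,n_1)$. Since $M_g(n)\le3e^{-n}$, it also vanishes somewhere in $(n_1,\infty)$. These zeros give two more NE. \qed

\subsection{A Second CE for $\beta>0$}

We may assume $\beta\le1/2$. Put $b=1/\beta\ge2$ and
\[
f(y,v)=(1+e^yv)^{-b}\exp\big(b(y-1)^2/8\big),\qquad y\le1,\ v\ge0 .
\]
With $\sigma=e^yv/(1+e^yv)$, we have
\begin{equation}\label{eq:fy}
\partial_y\ln f=-b\sigma+\frac b4(y-1)\le0,\qquad
\partial_y^2\ln f=b\Big(\frac14-\sigma(1-\sigma)\Big)\ge0 .
\end{equation}
So $f$ is nonincreasing and log-convex in $y$. Also $f^{-\beta}$ is affine in $v$.

\textbf{The game.} Let $L$ be large. Implied constants below depend only on $b$. Put
\[
Z=f(-L,0),\qquad n=\lceil Ze^{L/2}\rceil,\qquad N=2n+1 .
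\]
The type $\theta\in\mathbb R^N$ is a uniformly random arrangement of $n$ ones, $n$ zeros and one entry $-L$. The average entry is $\bar\theta=(n-L)/N<1/2$. Let $\M$ be the probability simplex with vertices $e_1,\dots,e_N$, and let $k(m)=c\|m\|^2$, with $c>0$ chosen below. The operator's action is his stake $v\in[0,e^L]$, and
\[
S_\theta(m,v)=f(\theta\cdot m,v)/Z\in(0,1].
\]
This game satisfies Assumption~\ref{as} and is $\beta$-regular. By Theorem~\ref{thm:main}, its NE is unique and pure. It suffices to construct a CE in which $m$ is random.

\textbf{The operator's recommendations.} The function $vf(1,v)$ is maximized at $v_A=1/(e(b-1))$. By \eqref{eq:fy},
\begin{equation}\label{eq:A}
-\partial_yf(1,v_A)=f(1,v_A)=(1-1/b)^b\ge1/4 .
\end{equation}
Let $h(v)=f(0,v)+f(-L,v)/n$, and let $v_B$ maximize $vh(v)$ on $[0,e^L]$. Comparison with $v=e^L$ gives
\[
v_Bh(v_B)\ge e^L2^{-b}Z/n\ge2^{-b-1}e^{L/2}.
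\]
Since $h\le e^{b/8}+1$, we get $1/v_B=O(e^{-L/2})$. Consequently
\begin{equation}\label{eq:B}
h(v_B)\le e^{b/8}/v_B+Z/n=O(e^{-L/2}).
\end{equation}

Draw an index $I$ uniformly and independently of $\theta$. Set $m=e_I$. Set $v=v_A$ if $\theta_I=1$, and $v=v_B$ otherwise. On the first event the operator faces $y=1$. On the second, given $\theta$, he faces $y=0$ and $y=-L$ with odds $n:1$. By the definitions of $v_A$ and $v_B$, he has no profitable deviation.

\textbf{The auditor's recommendation.} Condition on $I=i$, and define
\[
J=\E\big[\partial_yf(\theta_i,v)\,(\bar\theta-\theta_i)\big].
\]
The event $\theta_i=1$ has probability at least $1/3$, and on it $\bar\theta-\theta_i<-1/2$. By \eqref{eq:A}, it contributes at least $1/24$ to $J$. On the complementary event, $|\partial_y\ln f|$ and $|\bar\theta-\theta_i|$ are both $O(L)$. Moreover,
\[
\E\big[f(\theta_i,v_B)\mathbf 1\{\theta_i\ne1\}\big]=\tfrac nN\,h(v_B).
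\]
By \eqref{eq:B}, $J\ge1/24-O(L^2e^{-L/2})$. Fix $L$ so large that $J>0$.

For $j\ne i$, symmetry gives $\E[\theta_j-\theta_i\mid\theta_i]=\frac N{N-1}(\bar\theta-\theta_i)$, and $v$ is a function of $\theta_i$. So the derivative of the auditor's conditional loss at $e_i$ in the direction $e_j-e_i$ equals
\[
\frac{NJ}{(N-1)Z}-2c .
\]
Choose $c>0$ small enough to make this positive. Her conditional loss is convex and differentiable, so $e_i$ minimizes it over the simplex. The law constructed above is therefore a CE. \qed

\section{Proofs of Propositions~\ref{prop:paradox}--\ref{prop:cce}}

\begin{proof}[Proof of Proposition~\ref{prop:paradox}]
By Theorem~\ref{thm:main}, the unique CE is an interior pure NE. Put $t=(m^*)^\alpha\epsilon^*$. The stake is proportional to $1-z/\epsilon$, so the two first-order conditions are
\[
\frac{z}{\epsilon^*-z}=t,\qquad \alpha p\,te^{-t}=cm^* .
\]
They give the formulas for $\epsilon^*$ and $m^*$. Substituting these into the definition of $t$ gives the stated equation. Its left side is $t^{1-\alpha}e^{\alpha t}\cdot\frac t{1+t}$, which increases strictly from $0$ to $\infty$. Hence $t$ increases strictly with $z$, and $t=1$ exactly when $z=\frac12(\frac{ec}{\alpha p})^\alpha$. Finally, $te^{-t}$ increases for $t<1$ and decreases for $t>1$.
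\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Projection onto $\M$ does not increase the distance to $m^*$, so
\[
\|m_{t+1}-m^*\|^2\le\|m_t-m^*\|^2-2s\,\nabla_t\cdot(m_t-m^*)+s^2\|\nabla_t\|^2 .
\]
Summing over $t$ gives
\[
\E\sum_t\nabla_t\cdot(m_t-m^*)\le\frac{\Delta^2}{2s}+\frac{sTB^2}2=\Delta B\sqrt T .
\]
Let $\bar\nabla_t$ be the conditional mean of $\nabla_t$. It is a subgradient, so $\bar\nabla_t\cdot(m_t-m^*)$ is at least the left side of \eqref{eq:quot} with $m=m_t$ and $m'=m^*$. Letting $\lambda\to0$ gives
\[
\bar\nabla_t\cdot(m_t-m^*)\ge S_t\ln(S_t/Y_t)+k(m_t)-k(m^*).
\]
Now sum \eqref{eq:entropy} over $t$ and take means. Since $m_t$ is independent of $\theta_t$,
\[
\sum_t\E\big[D(S_t\|S_t^*)+\Loss(m_t)-\Loss(m^*)\big]\le\Delta B\sqrt T+\mathrm{Reg}_T .
\]
Finally $D(x\|y)\ge\frac12(x-y)^2$ on $(0,1]^2$, because $D$ and $\partial_xD$ vanish at $x=y$ and $\partial_x^2D=1/x\ge1$.
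\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cce}]
Take $\xi=p=1$, $g=\epsilon_0=2$ and $c=e^{-100}$. Up to a factor of $2$, the operator maximizes $(1-1/\epsilon)e^{-m\epsilon}$. The auditor minimizes $e^{-m\epsilon}+cm$. Let $(m,\epsilon)=(0,20)$ with probability $q=c/20$. Split the remaining probability equally between $(100,1)$ and $(99,1.01)$.

Under this law the operator earns
\[
\frac{19}{20}\,q+\frac{1-q}{202}\,e^{0.01}c>q .
\]
A fixed level $\epsilon\le1$ earns at most $0$, and $\epsilon=\infty$ earns $q$. A fixed level $\epsilon\in(1,\infty)$ earns at most
\[
\Big(1-\frac1\epsilon\Big)\big(q+e^{-99\epsilon}\big)=q+\frac{(\epsilon-1)e^{-99\epsilon}-q}{\epsilon}<q,
\]
because $(\epsilon-1)e^{-99\epsilon}\le c/99$.

The auditor's loss under the law is at most $q+\frac c2(101+99+e^{0.01})<100.56\,c$. A fixed $m\ge101$ costs at least $101c$. A fixed $m\le101$ gives a loss of at least
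\[
cm+\frac{1-q}2\big(1+e^{-1.01}\big)e^{-m}\ \ge\ cm+0.68\,e^{-m}\ \ge\ (101+\ln0.68)\,c\ >\ 100.6\,c .
\]
So the law is a coarse CE. It is not the NE, which is pure.
\end{proof}

\end{document}
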